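# A short proof of the convergence rate in robust kernel regression with a functional regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Azzedine, Laksaci and Ould-Saïd (2008) on the pointwise almost complete convergence rate of kernel M-estimators for i.i.d. data with a functional regressor. Existence, uniqueness and the rate all follow from one elementary bound on the probability that a sum has the wrong sign. The original hypothesis on the score function is contradictory as printed, so we work under a weaker one. It admits every differentiable monotone score with nonvanishing derivative that is bounded or, more generally, satisfies a local exponential moment condition.

## 1 Introduction

Kernel M-estimation predicts a real response from a curve while limiting the influence of outliers. It localizes the location estimator of Huber (1964). For finite-dimensional regressors, strong convergence rates were obtained by Collomb and Härdle (1986) and Härdle *et al.* (1988). For a regressor in a semi-metric space, Azzedine *et al.* (2008) gave the almost complete (a.co.)¹ rate in terms of small ball probabilities. Later work treats mixing data (Attouch *et al.* (2012)), ergodic data (Gheriballah *et al.* (2013)) and an unknown scale (Boente and Vahnovan (2015)).

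This note gives a simpler proof of Theorem 1 of Azzedine *et al.* (2008). Their argument linearizes the estimating equation and decomposes a ratio. It then treats the denominator, the bias, the fluctuation of the numerator and the existence of the estimator in four lemmas. We look only at the sign of the numerator at two points. The correct signs already force the denominator to be positive and the estimator to exist, to be unique and to lie between those points.

The ingredients are classical. Locating a monotone M-estimator by signs goes back at least to Huber (1964). Azzedine *et al.* (2008, Lemma 3.5), following Collomb and Härdle (1986), do this at a fixed distance from the target to prove existence. The closest argument to ours is that of Catoni (2012, Section 2), who estimates a mean by bounding exponential moments of the estimating function at two nonrandom points. We apply this scheme to the uncentered kernel-weighted sum, where it makes any study of the random denominator unnecessary.

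Section 2 recalls the model. Section 3 states the theorem and derives it from one lemma, whose short proof is in the Appendix. Section 4 contains comments, none of which is needed for the proof.

¹ We write $V_n=O(v_n)$ a.co. when $\sum_n\mathbb P(|V_n|>Av_n)<\infty$ for some $A>0$.

## 2 The model

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Conditional expectations refer to a fixed regular version of the law of $Y$ given $X$. Fix $x\in\mathcal F$ and a score function $\psi=\psi_x$, and put
$$\Psi(t,z)=\mathbb E[\psi(Y-t)\mid X=z].$$
As in the original paper, the target $\theta_x$ is the solution, assumed to exist and be unique, of
$$\Psi(t,x)=0. \tag{1}$$

Given a kernel $K$ and a bandwidth $h=h_n>0$, write
$$K_i=K\big(d(x,X_i)/h\big),\qquad S(t)=\sum_{i=1}^nK_i\,\psi(Y_i-t).$$
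The estimator $\widehat\theta_x$ is the solution of
$$\frac{S(t)}{\sum_{i=1}^nK_i}=0. \tag{2}$$
If (2) is undefined or does not have exactly one solution, we give $\widehat\theta_x$ an arbitrary value, say $0$.

## 3 Main result

Let $\mathcal N_x$ be a neighborhood of $x$. The following assumptions are those of Azzedine *et al.* (2008), with their numbering and without the clauses that we do not use.

**(H1)** $\phi_x(r):=\mathbb P(X\in B(x,r))>0$ for every $r>0$.

**(H2)** For some $C_1,b>0$, we have $|\Psi(t,z)-\Psi(t,z')|\le C_1d^b(z,z')$ for all $z,z'\in\mathcal N_x$ and $t\in\mathbb R$.

**(H4)** $K$ is a Borel function that vanishes outside $[0,1]$, and $0<C_3\le K\le C_4<\infty$ on $[0,1]$.

**(H5)** $h\to0$ and $\log n/(n\phi_x(h))\to0$ as $n\to\infty$.

Their remaining assumption, (H3), asks that $\psi$ be strictly monotone, continuously differentiable and bounded, with $|\psi'|>C_2>0$ on $\mathbb R$. No function has all these properties, since the last one gives $|\psi(u)-\psi(0)|\ge C_2|u|$. To avoid proving an empty statement, we assume less.

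**(H3′)**

- (i) $\psi$ is strictly monotone and differentiable, and $\mathbb E\big[|\psi'(Y-\theta_x)|\mid X=x\big]>0$.
- (ii) There are $M>0$ and a neighborhood $I$ of $\theta_x$ such that $\mathbb E\big[e^{|\psi(Y-t)|/M}\mid X=z\big]\le2$ for all $t\in I$ and $z\in\mathcal N_x$.

The expectation in (i) is positive whenever $\psi'$ has no zero. Part (ii) holds whenever $\psi$ is bounded, with $M=\sup|\psi|/\log2$. Thus (H3′) weakens (H3) clause by clause, and the following theorem contains the original one.

**Theorem 1** *Under (H1), (H2), (H3′), (H4) and (H5), almost surely equation (2) has exactly one solution for all large $n$, and*
$$\widehat\theta_x-\theta_x=O\left(h^b+\sqrt{\frac{\log n}{n\phi_x(h)}}\right)\quad a.co. \tag{3}$$

**Proof.** Write $\theta=\theta_x$. Replacing $\psi$ by $\pm\psi/M$ and $K$ by $K/C_4$ leaves the solutions of (1) and (2) unchanged and only rescales the constants. So we may assume that $\psi$ is increasing, $M=1$ and $K\le1$.

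The difference quotients of $\psi$ are nonnegative, so (1), Fatou's lemma and (H3′)(i) give
$$\liminf_{s\to0}\frac{-\Psi(\theta+s,x)}{s}=\liminf_{s\to0}\mathbb E\left[\frac{\psi(Y-\theta)-\psi(Y-\theta-s)}{s}\,\Big|\,X=x\right]\ge\mathbb E[\psi'(Y-\theta)\mid X=x]>0 .$$
Hence there is $c>0$ such that, for all small $\delta>0$ and both choices of sign,
$$\pm\Psi(\theta\pm\delta,x)\le-c\delta. \tag{4}$$
Set
$$\lambda=\sqrt{\frac{2\log n}{C_3\,n\phi_x(h)}},\qquad \delta=\frac{C_1h^b+2\lambda}{c}.$$
By (H5), $h$, $\lambda$ and $\delta$ tend to $0$. Take $n$ so large that $0<\lambda\le1$, $\theta\pm\delta\in I$, (4) holds, and $\{z:d(x,z)\le h\}\subset\mathcal N_x$.

Suppose that
$$S(\theta+\delta)<0<S(\theta-\delta). \tag{5}$$
Then some $K_i$ is positive, so (2) is well defined and $S$ is continuous and strictly decreasing. Therefore (2) has exactly one solution, and $|\widehat\theta_x-\theta|<\delta$. It remains to bound the probability that (5) fails, for which we use the following lemma.

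**Lemma 3.1** *Let $(X_i,U_i)$ be i.i.d. pairs with $U_i$ real, let $K_i=k(X_i)$ for a measurable $k:\mathcal F\to[0,1]$, and let $0<\lambda\le1$. If $\mathbb E[e^{|U_1|}\mid X_1]\le2$ and $\mathbb E[U_1\mid X_1]\le-2\lambda$ on $\{K_1>0\}$, then*
$$\mathbb P\Big(\sum_{i=1}^nK_iU_i\ge0\Big)\le\exp\big(-n\lambda^2\,\mathbb EK_1\big).$$

Fix a sign and take $U_i=\pm\psi\big(Y_i-(\theta\pm\delta)\big)$. On $\{K_1>0\}$ we have $d(x,X_1)\le h$. So the first condition of the lemma is (H3′)(ii), and the second follows from (H2) and (4):
$$\mathbb E[U_1\mid X_1]=\pm\Psi(\theta\pm\delta,X_1)\le-c\delta+C_1h^b=-2\lambda .$$
Since $\mathbb EK_1\ge C_3\phi_x(h)$ by (H4), we obtain
$$\mathbb P\big(\pm S(\theta\pm\delta)\ge0\big)\le\exp\big(-n\lambda^2C_3\phi_x(h)\big)=n^{-2}.$$
Thus (5) fails with probability at most $2n^{-2}$. This is summable, which proves (3). By the Borel–Cantelli lemma, (5) holds almost surely for all large $n$, which proves existence and uniqueness. ∎

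## 4 Comments

1. *Remarks on the proof:*

   The original proof uses both incompatible clauses of (H3). It needs $|\psi'|>C_2$ to control a derivative at a random intermediate point, and it needs boundedness to apply Bernstein's inequality to the numerator. Here only the deterministic function $\Psi(\cdot,x)$ needs a slope, and only at $\theta_x$. The event that no observation falls near $x$ needs no separate treatment: it gives $S\equiv0$, so it is already counted in the failure of (5).

2. *Remarks on the score function:*

   Theorem 1 covers both natural ways of repairing (H3).

   - One may keep boundedness and ask only that $\psi'$ have no zero, as for $\arctan u$, $\tanh u$ or $u/\sqrt{1+u^2}$. Then (H3′) holds for every law of $(X,Y)$.
   - One may keep $|\psi'|>C_2$ and replace boundedness by (H3′)(ii). This includes classical regression, $\psi(u)=u$, when $\sup_{z\in\mathcal N_x}\mathbb E[e^{a|Y|}\mid X=z]<\infty$ for some $a>0$. Indeed, for $t$ in a bounded interval and $z\in\mathcal N_x$ we then have $\mathbb E[e^{a|Y-t|}\mid X=z]\le L$ for some finite $L$. Jensen's inequality gives (ii) with $M=p/a$, for any $p\ge1$ such that $L^{1/p}\le2$.

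3. *Remarks on the need for a slope and a tail condition:*

   Neither of the two conflicting clauses can simply be deleted. Take $X$ uniform on $\mathcal F=[0,1]$, $x=0$, $K=\mathbf 1_{[0,1]}$, $h=n^{-1/4}$ and $b=1$, so that the rate in (3) is $n^{-1/4}$. The number $N$ of indices with $X_i\le h$ satisfies $N/n^{3/4}\to1$ in probability. In both examples below, (H2) holds and $\theta_x=0$, but (3) fails.

   - *No slope.* Let $\psi(u)=\arctan(u^3)$, and let $Y$ be Bernoulli with parameter $z$ given $X=z$. The number of ones among the $N$ responses is binomial with parameters $n$ and $h^2/2$, so their proportion $\widehat p$ satisfies $\widehat p/h\to1/2$ in probability. Equation (2) reads $(1-\widehat p)\psi(t)=\widehat p\,\psi(1-t)$. Hence $\widehat\theta_x\to0$ and $\widehat\theta_x^{\,3}/h\to\pi/8$ in probability, so the error has order $n^{-1/12}$.
   - *No tail condition.* Let $\psi(u)=u$, and let $Y$ be independent of $X$ and symmetric stable of index $5/4$. Given $N$, with $N\ge1$, the estimator has the law of $N^{-1/5}Y$. So the error has order $n^{-3/20}$.

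## 5 Appendix

**Proof of Lemma 3.1** We use the exponential method of Bernstein and of Chernoff (1952). For $0\le s\le1$ and $u\in\mathbb R$, the exponential series gives
$$e^{su}\le1+su+s^2\sum_{j\ge2}\frac{|u|^j}{j!}\le1+su+s^2\big(e^{|u|}-1\big).$$
Take $s=\lambda K_1$ and $u=U_1$. On $\{K_1>0\}$ the hypotheses give
$$\mathbb E\big[e^{\lambda K_1U_1}\mid X_1\big]\le1-2\lambda^2K_1+\lambda^2K_1^2\le1-\lambda^2K_1,$$
and this bound is trivial on $\{K_1=0\}$. By Markov's inequality and independence,
$$\mathbb P\Big(\sum_{i=1}^nK_iU_i\ge0\Big)\le\big(\mathbb E\,e^{\lambda K_1U_1}\big)^n\le\big(1-\lambda^2\,\mathbb EK_1\big)^n\le\exp\big(-n\lambda^2\,\mathbb EK_1\big).\qquad∎$$
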